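# One Order for All Reduction Rates: Linear Abstraction and Refinement of Neural Networks by Nested Volume Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear abstraction of a neural network keeps a basis of neurons and expresses the other neurons through it. Removing or restoring neurons one at a time produces nested bases, and the usual rules for doing so have exponential worst-case guarantees. We give a randomized polynomial-time algorithm that orders the hidden neurons of any feedforward network. For every $k$, the expected squared projection error of the first $k$ neurons, on a given set of inputs, is at most $k+1$ times that of the best rank-$k$ approximation. This factor is known to be optimal even for a single prescribed $k$. In expected polynomial time, we also find one order that achieves the factor $O(k^2\log^2k)$ for all $k$ simultaneously, and we prove that the exponent 2 is optimal. In contrast, greedy removal from $n$ neurons can lose a factor $4^{n-k-2}$, and restoring neurons to a nonempty greedy basis does not repair this. Our main tool is an exact polynomial-time sampler for a monotone coupling of volume samples. It also yields a row pivoting strategy for Gaussian elimination with growth factor at most $n^2+1$.

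## 1 Introduction

**Abstraction and Refinement.** Chau, Křetínský and Mohr [1] abstract a neural network (NN) by selecting some of its neurons, the *basis*. Every other neuron is replaced by a linear combination of basis neurons from its layer, fitted to the activations on a set of inputs.

The right size of the basis is rarely known in advance. Their greedy algorithm therefore removes neurons one by one, and their refinement puts neurons back when the abstraction has become too coarse. They observe that overshooting and then refining can beat direct removal. They also remark that equally informed choices during removal would need a prohibitive look-ahead. Neither procedure comes with a guarantee on the quality of the basis.

This raises a basic question: *must efficient stepwise abstraction and refinement be worse than computing a new basis for every size?* For a prescribed size $k$, volume sampling approximates the optimal error within a factor $k+1$ [6]. However, good bases of different sizes need not be nested, and an early choice can spoil all later ones. For the standard stepwise rules, the known factors are exponential [9, 12, 13].

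**Our Contribution.** We show that the full guarantee of volume sampling can be had stepwise. We give a removal step and a restoration step, each of which changes one neuron and turns an exact volume sample into an exact volume sample. Neither step needs to know the size at which the user will stop. The method applies to all hidden layers together, so it also distributes the neurons among the layers.

Both steps come from one short procedure. It examines the neurons in a random order and conditions the two distributions on what it sees. Each such conditioning biases the distribution of the smaller basis. We choose the order so that the biases add up to a multiple of the difference between the size of that basis and its expected size, which is zero.

**Summary.** We prove the following for $n$ hidden neurons. Unless stated otherwise, error means squared projection error on the given inputs.

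- One order, sampled in polynomial time, has expected error at most $\frac{k+1}{k+1-s}$ times the optimal rank-$s$ error on its first $k$ neurons, for all $s\le k$ (Theorem 2). For instance, in expectation every prefix is within a factor 10 of the best basis that is 10% smaller.
- One order, found in expected polynomial time, is within a factor $O(k^2\log^2 k)$ of the optimum at all sizes $k$ at once (Theorem 3). No bound $o(k^2)$ is possible (Theorem 6).
- The guarantee in expectation survives any schedule of removals, restorations and new inputs that is fixed independently of the algorithm's random choices (Theorem 4).
- The greedy algorithm of [1] can lose a factor $4^{n-k-2}$ on one ReLU layer, also when it overshoots to a smaller nonempty basis and is then refined optimally (Theorem 5).

**Related Work.** Earlier abstractions merge neurons, based on activations [2], on weights [3], or on the property to be verified [4]. The basis of a linear abstraction is a solution to column subset selection, which is NP-complete [5].

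For a *prescribed* size, Deshpande, Rademacher, Vempala and Wang [6] proved the factor $k+1$ for volume sampling and showed that it is optimal relative to the best rank-$k$ approximation. Efficient sampling is due to [7], and the factor $\frac{k+1}{k+1-s}$ to Guruswami and Sinop [8]. Strong rank-revealing factorizations [9], adaptive randomized pivoting [10] and recent exchange methods [11] also fix the target rank first.

Among *stepwise* methods, column-pivoted QR loses a factor exponential in $k$ in the worst case [9]. For adaptive sampling, or randomly pivoted Cholesky, the factor $(k+1)!$ after $k$ steps [12] was improved to $2^k$ [13]. That method has good guarantees once sufficiently many additional columns are allowed. The gap between such bounds and practice is discussed in [15, Sect. 4.1]. Reverse iterative volume sampling [14] produces nested samples, but only for sizes at or above the rank, where the projection error is already zero.

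The *existence* of nested volume samples follows from negative association, by work of Feder and Mihail [16], Lyons [17], and Borcea, Brändén and Liggett [18]; see also [19]. There, a coupling is obtained from a flow in an exponentially large graph. We are not aware of an earlier polynomial-time sampler. Ours can be seen as an algorithmic form of the induction of Feder and Mihail, who use the fixed cardinality to find an element of nonnegative influence.

## 2 Preliminaries

We consider a feedforward NN with $L$ hidden layers. Let $U$ be the set of its $n$ hidden neurons and $z_i(\mathbf x)$ the activation of neuron $i$ on input $\mathbf x$. We write $S+i$ and $S-i$ for adding and removing an element.

Running times count arithmetic operations and draws from explicitly given distributions. For rational activations, all our algorithms also run in expected polynomial time in the bit model.

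### 2.1 Semantic Linear Abstraction

Fix a finite *I/O set* $X$ of inputs. The *semantics* of neuron $i$ is the vector $Z_i=(z_i(\mathbf x))_{\mathbf x\in X}$. For a basis $B\subseteq U$, let $B(i)$ be the basis neurons in the layer of $i$. The *error* of $B$ is

$$\operatorname{err}(B)=\min_{\alpha}\sum_{i\notin B}\Big\|Z_i-\sum_{j\in B(i)}\alpha_{ij}Z_j\Big\|_2^2 .$$

We denote the minimizing coefficients by $\alpha(B)$. As in [1], the abstract network drops each $i\notin B$ and adds $\alpha_{ij}$ times its outgoing weights to those of $j$.

To treat all layers together, we place their semantics in mutually orthogonal spaces. The resulting *Gram matrix* $G$ has $G_{ij}=\langle Z_i,Z_j\rangle$ if $i$ and $j$ are in the same layer, and $G_{ij}=0$ otherwise. Let $r$ be its rank and $\lambda_1\ge\dots\ge\lambda_n$ its eigenvalues. We use two benchmarks:

$$\operatorname{tail}(s)=\sum_{a>s}\lambda_a,\qquad \operatorname{best}(s)=\min_{|B|=s}\operatorname{err}(B).$$

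The first is the error of the best rank-$s$ approximation, so $\operatorname{tail}(s)\le\operatorname{best}(s)$. Our upper bounds compare to $\operatorname{tail}$ and our lower bounds to $\operatorname{best}$. Thus all of them hold for both benchmarks.

### 2.2 Volume Sampling

Let $G_S$ be the principal submatrix indexed by $S$, and let $E_k(G)=\sum_{|S|=k}\det G_S$. For $0\le k\le r$, a *volume sample* of size $k$ has the distribution

$$\mu_k^G(S)=\det G_S\,/\,E_k(G),\qquad |S|=k .$$

**Proposition 1 (Volume Samples, cf. [6, 8]).** *If $B\sim\mu^G_k$ and $0\le s\le k$, then*

$$\mathbb E\operatorname{err}(B)=(k+1)\frac{E_{k+1}(G)}{E_k(G)}\le\frac{k+1}{k+1-s}\operatorname{tail}(s),\qquad \mathbb E\|\alpha(B)\|_F^2\le k(n-k).$$

These estimates are standard. We recall their proof in Appendix C.

## 3 Abstraction

We first show how to pass between two distributions whose sets differ in size by one (3.1). We then apply this to volume samples (3.2) and extend the guarantee beyond the I/O set (3.3).

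### 3.1 Removing One Neuron

Let $\mu$ be a distribution on the $k$-subsets of $U$, and $\nu$ one on the $(k+1)$-subsets. A *pinning* $\tau$ declares some elements to be in and some to be out. It is *feasible* if the sets that agree with it have positive probability under both $\mu$ and $\nu$. For a feasible pinning, define the conditional marginals

$$p_i=\Pr_{T\sim\mu}[\,i\in T\mid\tau\,],\qquad q_i=\Pr_{S\sim\nu}[\,i\in S\mid\tau\,].$$

We call the pair $(\mu,\nu)$ *ordered* if $p_i\le q_i$ for all $i$ and all feasible pinnings.

Let $F=\{i:0<p_i<1\}$ be the elements that are still undecided under $\mu$. If $F\neq\emptyset$, we define a distribution $w$ on $F$. If some $i\in F$ has $p_i=q_i$, then $w$ is concentrated on the first such $i$. Otherwise,

$$w_i\ \propto\ \frac{p_i(1-p_i)}{q_i-p_i}. \tag{1}$$

Finally, for a set $T$ and $i\in F$, let

$$\gamma_i(T)=\begin{cases}q_i/p_i&\text{if } i\in T,\\ (1-q_i)/(1-p_i)&\text{if } i\notin T.\end{cases}$$

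**Algorithm 1.** $\mathrm{Remove}(S)$ and $\mathrm{Restore}(T)$. The quantities $p,q,F,w,\gamma$ always refer to the current pinning.

1. Start with the empty pinning.
2. While $F\ne\emptyset$:
   - Draw $i\in F$. Remove uses the probabilities $w_i$, and Restore uses the probabilities $w_i\gamma_i(T)$.
   - Pin $i$ to be in if it belongs to the given set, and out otherwise.
3. Remove returns $\{i:p_i=1\}$. Restore draws $j\notin T$ with probability $q_j$ and returns $T+j$.

**Example.** Take three neurons of one layer with semantics $(1,0)$, $(0,1)$ and $(1,1)$. A volume sample $S$ of size two is uniform. A volume sample of size one picks the neurons with probabilities $(\frac14,\frac14,\frac12)$.

It is tempting to keep a neuron of $S$ with probability proportional to its squared length. This keeps neuron 3 with probability $\frac23\cdot\frac23=\frac49$, which is wrong.

Algorithm 1 has $p=(\frac14,\frac14,\frac12)$ and $q=(\frac23,\frac23,\frac23)$, so $w=(\frac3{16},\frac3{16},\frac{10}{16})$. If the drawn neuron is in $S$, it is the one kept. Otherwise, the second round applies the tempting rule. Neuron 3 is now kept with probability $\frac{10}{16}\cdot\frac23+2\cdot\frac3{16}\cdot\frac13\cdot\frac23=\frac12$, as required.

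**Theorem 1 (Exact Coupling).** *Let $(\mu,\nu)$ be ordered, and let $T$ and $S$ lie in the supports of $\mu$ and $\nu$. Both procedures are well defined and stop after at most $n$ rounds. $\mathrm{Remove}(S)$ returns a subset of $S$ in the support of $\mu$, and $\mathrm{Restore}(T)$ returns a superset of $T$ in the support of $\nu$. Moreover,*

$$\mu(T)\,\Pr[\mathrm{Restore}(T)=S]=\nu(S)\,\Pr[\mathrm{Remove}(S)=T]. \tag{2}$$

*In particular, Remove turns a sample of $\nu$ into a sample of $\mu$, and Restore does the converse.*

The key point is that the weights (1) make the numbers $w_i\gamma_i(T)$ sum to one for every possible $T$. The proof is in Appendix A.

### 3.2 Finding the Order

We need Theorem 1 for two kinds of pairs. The second kind describes the effect of new data. For $\mathbf z\in\mathbb R^U$, let

$$\nu^{G,\mathbf z}_{k}(S)\ \propto\ \det(G+\mathbf z\mathbf z^\top)_S-\det G_S,\qquad |S|=k .$$

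These weights are nonnegative, and the distribution is defined whenever they are not all zero.

**Proposition 2 (Ordered Pairs).** *For every positive semidefinite $G$, the pairs $(\mu^G_k,\mu^G_{k+1})$ and $(\mu^G_k,\nu^{G,\mathbf z}_{k+1})$ are ordered whenever they are defined. Their conditional marginals can be computed in polynomial time.*

The proof is in Appendix B. For an ordering of $U$, let $B_k$ be the set of its first $k$ neurons. Read backwards, the ordering says which neuron to remove next. Read forwards, it says which one to restore.

**Theorem 2 (One Order for All Sizes).** *A randomized polynomial-time algorithm, given $G$, outputs an ordering with $B_k\sim\mu_k^G$ for every $k\le r$. For all $0\le s\le k\le n$,*

$$\mathbb E\operatorname{err}(B_k)\le\frac{k+1}{k+1-s}\operatorname{tail}(s).$$

For $s=k$, the factor is $k+1$. By [6], no smaller factor holds for all Gram matrices, even if $k$ is known in advance and running time is unlimited. In this sense, nesting costs nothing in expectation.

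A user may also decide where to stop after inspecting the abstractions. This calls for a bound that holds for all sizes at once.

**Theorem 3 (Certified Order).** *Let $\pi_1,\dots,\pi_r>0$ have sum at most one. An algorithm with expected polynomial running time always outputs an ordering such that, for all $1\le k\le r$ and $s\le k$,*

$$\operatorname{err}(B_k)\le\frac4{\pi_k}\cdot\frac{k+1}{k+1-s}\operatorname{tail}(s),\qquad\|\alpha(B_k)\|_F^2\le n^3 .$$

*In particular, it can ensure $\operatorname{err}(B_k)\le\rho_k\operatorname{tail}(k)$ for all $k\geq 1$, where $\rho_k=12(k+1)^2\ln^2(k+1)$.*

Both theorems are proved in Appendix C.

### 3.3 Guarantee on All Inputs

Let the input space $\mathcal X$ be compact and the activation function Lipschitz. Write $\mathbf z(\mathbf x)\in\mathbb R^U$ for the vector of all hidden activations. The *global error* of a basis with coefficients $\alpha$ is

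$$\sup_{\mathbf x\in\mathcal X}\ \sum_{i\notin B}\Big(z_i(\mathbf x)-\sum_{j\in B(i)}\alpha_{ij}z_j(\mathbf x)\Big)^2 .$$

Let $\operatorname{best}^\infty(k)$ be its infimum over all bases of size $k$ and all coefficients.

Call $X\subseteq\mathcal X$ *spanning* if $|X|\le n$ and every $\mathbf z(\mathbf x)$ is a combination of the vectors $\mathbf z(\mathbf x')$, $\mathbf x'\in X$, with coefficients in $[-1,1]$. This is a barycentric spanner, and one always exists [21]. We do not claim that it can be found in polynomial time.

**Proposition 3 (Global Error).** *Let $X$ be spanning, and take the ordering of Theorem 3 with the factors $\rho_k$. For $1\le k\le r$, the global error $\varepsilon_k^2$ of $B_k$ with coefficients $\alpha(B_k)$ is at most $n^2\rho_k\operatorname{best}^\infty(k)$. If every layer of the original network is $\Lambda$-Lipschitz in the Euclidean norm, then on all of $\mathcal X$ the outputs of the two networks differ by at most*

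$$\Lambda\,\varepsilon_k\sum_{j=0}^{L-1}\big(\Lambda\sqrt{1+n^3}\big)^j .$$

The proof is in Appendix C. The propagation through the layers follows Theorem 1 of [1] and still grows with the depth. What we add is control of its two ingredients, the residuals and the coefficients, at every size.

## 4 Refinement

With a certified order, refinement restores the next neurons until the abstraction is precise enough, for example until no counterexample remains. Theorem 3 applies wherever this process stops.

The basis can also be maintained under more general changes. We allow three operations:

- *Remove* a neuron, if the basis is nonempty.
- *Restore* a neuron, if the basis is smaller than the rank of the current Gram matrix.
- *Add* an input to the I/O set, keeping the size of the basis.

An *exchange* is one removal followed by one restoration.

**Theorem 4 (Refinement Without Loss).** *Start from a volume sample, and fix a sequence of these operations independently of all random choices. Each operation can be carried out in polynomial time so that the basis is always a volume sample of its current size for the current I/O set. A removal or restoration changes one neuron, and a new input causes at most $L$ exchanges.*

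*If a run of new inputs at size $k\ge1$ changes the Gram matrix from $G$ to $G'$, the expected total number of exchanges is at most $k\ln\big(\operatorname{tr}G'/\lambda_k(G)\big)$.*

The proof is in Appendix D. Overshooting and refining thus gives the same distribution as direct removal, and both give the same distribution as starting afresh. For bounded activations, the bound on the number of exchanges grows only logarithmically with the number of new inputs.

The theorem does not cover new inputs that are computed from the current basis.

## 5 Lower Bounds and Comparison

### 5.1 Comparison to Greedy Abstraction

On a single layer, the greedy algorithm of [1] repeatedly removes the neuron whose removal leaves the smallest error.

**Theorem 5 (Greedy Removal).** *For all $1\le k\le n-2$, there are a ReLU layer with $n$ neurons and an I/O set with the following property. Every basis $B$ of size $k$ that contains the last neuron kept by the greedy algorithm satisfies*

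$$\operatorname{err}(B)>4^{\,n-k-2}\operatorname{best}(k)>0 .$$

This covers direct removal down to size $k$. It also covers removal down to any smaller nonempty basis, followed by any choice of restorations. The construction adapts Wilkinson's example for partial pivoting [20] and is given in Appendix E.

### 5.2 The Price of a Simultaneous Guarantee

Theorem 3 loses a factor of about $k$ against Theorem 2. This loss is unavoidable, regardless of running time.

**Theorem 6 (The Exponent Two).** *For every $n\ge4$, there are a ReLU layer with $n$ neurons and an I/O set such that every ordering has a size $1\le k<n$ with*

$$\operatorname{err}(B_k)\ge\frac{k^2+n}{2}\operatorname{best}(k)>0 .$$

Since $n$ is arbitrary, no function $o(k^2)$ can replace $\rho_k$ in Theorem 3. The proof is in Appendix E.

### 5.3 Comparison to Classical Pivoting

Row pivoting in Gaussian elimination also builds nested sets. Its *growth factor* is the largest absolute value of an intermediate entry, divided by the largest absolute value of an input entry. Partial pivoting can have growth factor $2^{n-1}$, and Wilkinson's bound for complete pivoting is $n^{O(\log n)}$ [20].

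**Corollary 1 (Row Pivoting).** *For every invertible real $n\times n$ matrix, one can find in expected polynomial time a row order with which Gaussian elimination has growth factor at most $n^2+1$.*

The proof is in Appendix F. The existence of such an order can already be derived from [17]. Our contribution is the running time.

## 6 Conclusions

Stepwise linear abstraction can match the worst-case guarantee of recomputing a volume sample at every size, in polynomial time and without knowing the final size. If all sizes must be good simultaneously, the best possible factor is $k^2$ up to logarithms. Greedy removal can be exponentially worse, even with refinement. Since the proofs use only a Gram matrix, the results apply equally to column subset selection and Nyström approximation.

We have not optimized the running time or evaluated the method on trained networks. Two theoretical questions remain open: whether the certified order can be found deterministically, and whether Theorem 4 extends to counterexamples that depend on the current basis.

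# Appendix

## A Proof of Theorem 1

**Lemma 1 (Cancellation).** *Let $\tau$ be feasible with $F\neq\emptyset$. If $\mu(T)>0$ and $T$ agrees with $\tau$, then $\sum_{i\in F}w_i\gamma_i(T)=1$.*

*Proof.* Checking the two cases $i\in T$ and $i\notin T$ gives

$$\gamma_i(T)=1+\frac{q_i-p_i}{p_i(1-p_i)}\big(\mathbf 1[i\in T]-p_i\big).$$

If $w$ is concentrated on an element with $p_i=q_i$, the claim follows. Otherwise, let $c$ be the normalizing factor in (1). Then

$$\sum_{i\in F}w_i\gamma_i(T)=1+c\sum_{i\in F}\big(\mathbf 1[i\in T]-p_i\big).$$

For $i\notin F$ we have $p_i\in\{0,1\}$, and hence $p_i=\mathbf 1[i\in T]$, because $T$ has positive conditional probability. So the last sum may be extended to all of $U$. There it equals $|T|-\sum_ip_i=k-k=0$. ∎

*Proof of Theorem 1.* **The pinning stays feasible.** In Remove, it agrees with $S$, so it has positive probability under $\nu$. It keeps positive probability under $\mu$, because only elements with $0<p_i<1$ are pinned.

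In Restore, it agrees with $T$, so it has positive probability under $\mu$. The draw is well defined by Lemma 1. The pinning keeps positive probability under $\nu$, because only elements with $\gamma_i(T)>0$ are drawn.

A pinned element never returns to $F$, so there are at most $n$ rounds.

**The outputs are nested.** At the end, $\mu$ conditioned on $\tau$ is concentrated on $T'=\{i:p_i=1\}$. Since the pair is ordered, $q_i=1$ for all $i\in T'$. Hence every set in the support of $\nu$ that agrees with $\tau$ contains $T'$. For Remove, this gives $T'\subset S$. For Restore, we have $T'=T$, and step 3 draws a set from $\nu$ conditioned on $\tau$.

**Equation (2).** Fix $T$ and $S$. Call a sequence $i_1,\dots,i_m$ a *run* if

- each $i_t$ belongs to both of $T$ and $S$ or to neither,
- when these elements are pinned accordingly in turn, each $i_t$ has positive weight $w^{(t)}_{i_t}$ in its round, and
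- $F$ is empty after the last round.

By the previous paragraph, these are exactly the sequences of draws with which $\mathrm{Remove}(S)$ returns $T$. They are also exactly those with which $\mathrm{Restore}(T)$ can return $S$.

Fix a run, with final pinning $\tau$, and let $W=\prod_tw^{(t)}_{i_t}$. Its contribution to the right side of (2) is $\nu(S)W$.

Write $\mu(\tau)$ and $\nu(\tau)$ for the probabilities of agreeing with $\tau$. Each factor $\gamma_{i_t}(T)$ is the ratio of the conditional probabilities of the new pin under $\nu$ and under $\mu$. The product of these factors is therefore $\nu(\tau)/\mu(\tau)$. Furthermore, $\mu(\tau)=\mu(T)$. The contribution of the run to the left side of (2) is thus

$$\mu(T)\cdot W\,\frac{\nu(\tau)}{\mu(\tau)}\cdot\frac{\nu(S)}{\nu(\tau)}=\nu(S)\,W .$$

Summing over the runs proves (2). Summing (2) over $S$, or over $T$, gives the last claim. ∎

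## B Proof of Proposition 2

A real polynomial is *stable* if it has no zero at which all variables have positive imaginary part. We use the following facts from [18].

- **(S1)** If $A_1,\dots,A_m$ are positive semidefinite, then $\det(\sum_j\xi_jA_j)$ is stable or identically zero.
- **(S2)** Multiplying stable polynomials, taking a partial derivative, and setting a variable to zero each give a stable polynomial or zero. Hence so does taking the coefficient of a power of one variable.
- **(S3)** If a random set $R$ has a stable generating polynomial $\mathbb E\prod_{i\in R}\xi_i$, then any two distinct elements are nonpositively correlated. This remains true after conditioning on the presence or absence of other elements.

Write $\xi^R=\prod_{i\in R}\xi_i$. Expanding the determinant gives

$$\det\big(\operatorname{diag}(\xi)+yG\big)=\sum_{S\subseteq U}y^{|S|}\det G_S\ \xi^{U\setminus S}. \tag{3}$$

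For the first pair, take the coefficient of $y^{k+1}$ in $(y+b)\det(\operatorname{diag}(\xi)+yG)$. For the second, take the coefficient of $y^k$ in $\det(\operatorname{diag}(\xi)+yG+b\,\mathbf z\mathbf z^\top)$. In both cases the result has the form

$$\sum_{|T|=k}\det G_T\ \xi^{U\setminus T}+b\sum_{|S|=k+1}g(S)\,\xi^{U\setminus S}. \tag{4}$$

In the first case $g(S)=\det G_S$. In the second, $g(S)=\det(G+\mathbf z\mathbf z^\top)_S-\det G_S$, because a determinant is affine along a rank-one direction.

By (S1) and (S2), the polynomial (4) is stable. After normalization, it generates a random subset of $U\cup\{b\}$, where $b$ is an additional element. Given that $b$ is absent, its part in $U$ is the complement of a sample of the smaller size. Given that $b$ is present, its part in $U$ is the complement of a sample of the larger size.

Condition on the complement agreeing with a feasible pinning. Both cases keep positive probability. By (S3), an unpinned $i$ is nonpositively correlated with $b$. This says $1-q_i\le1-p_i$. For pinned elements, $p_i=q_i$. So both pairs are ordered.

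It remains to compute the marginals. They are ratios of total weights of the sets that agree with a pinning. To obtain such a weight for $\mu^G_k$, delete the elements pinned out. Put $\xi_i=0$ for the elements pinned in and $\xi_i=1$ for the rest. The weight is then the coefficient of $y^k$ in (3), which can be found by evaluating $n+1$ determinants and interpolating. The weights for $\nu^{G,\mathbf z}_{k+1}$ are differences of two such coefficients. For rational data, all these numbers have polynomial bit length. ∎

## C Proofs of Propositions 1 and 3 and Theorems 2 and 3

*Proof of Proposition 1.* Regard the $Z_i$ as vectors with Gram matrix $G$. If $\det G_B>0$, the squared distance of $Z_i$ from the span of the basis is $\det G_{B+i}/\det G_B$. If $\det G_B=0$, then $\det G_{B+i}=0$ as well. Every $(k+1)$-set arises as $B+i$ in $k+1$ ways, which gives the formula for $\mathbb E\operatorname{err}(B)$.

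The number $E_j(G)$ is the $j$-th elementary symmetric polynomial of the eigenvalues. Every monomial of $E_{k+1}$ contains at least $k+1-s$ eigenvalues of index above $s$. Hence $(k+1-s)E_{k+1}(G)\le\operatorname{tail}(s)\,E_k(G)$.

For the coefficients, let $j\in B$ and $i\notin B$, and let $H$ be the span of the vectors in $B-j$. Then $\operatorname{dist}(Z_i,H)\ge|\alpha_{ij}|\operatorname{dist}(Z_j,H)$, so

$$\alpha_{ij}^2\,\det G_B\le\det G_{B-j+i}.$$

Sum over $B$, $i$ and $j$. Every $k$-set occurs on the right at most $k(n-k)$ times. ∎

*Proof of Theorem 2.* Start with $B_0=\emptyset$. For $k<r$, let $B_{k+1}=\mathrm{Restore}(B_k)$ for the pair $(\mu^G_k,\mu^G_{k+1})$. By Theorem 1 and Proposition 2, this takes polynomial time and gives $B_k\sim\mu_k^G$ for all $k\le r$. Proposition 1 gives the bound for these sizes. The basis $B_r$ has error zero, so the remaining neurons can be appended in any order. ∎

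*Proof of Theorem 3.* Sample an ordering by Theorem 2. Accept it if, for all $1\le k\le r$,

$$\operatorname{err}(B_k)\le\frac4{\pi_k}(k+1)\frac{E_{k+1}(G)}{E_k(G)}\qquad\text{and}\qquad\|\alpha(B_k)\|_F^2\le n^3 .$$

Otherwise, repeat. The test takes polynomial time. By Proposition 1, an accepted ordering has the stated properties.

By Markov's inequality, the first condition fails for some $k$ with probability at most $\sum_k\pi_k/4\le\frac14$. Since

$$\mathbb E\sum_k\|\alpha(B_k)\|_F^2\le\sum_{k=1}^nk(n-k)\le n^3/6, \tag{5}$$

the second condition fails with probability at most $\frac16$. So fewer than two attempts are needed on average.

For the last claim, note that $\sum_{m\ge2}1/(m\ln^2m)<2.5$. We can therefore choose rational numbers $\pi_k\ge1/\big(3(k+1)\ln^2(k+1)\big)$ with sum at most one. For $k>r$, the error is zero. ∎

*Proof of Proposition 3.* The vector of residuals is a linear function of $\mathbf z(\mathbf x)$. Since $X$ is spanning, its norm at any $\mathbf x$ is at most the sum of its norms on $X$. Cauchy–Schwarz gives $\varepsilon_k^2\le n\operatorname{err}(B_k)$. Also, $\operatorname{best}(k)\le n\operatorname{best}^\infty(k)$, because $X\subseteq\mathcal X$ has at most $n$ points. Theorem 3 now gives the first claim.

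For the second, fix $\mathbf x$. Let $A^{(\ell)}$ be the matrix that reconstructs hidden layer $\ell$ from its basis neurons. Its rows are unit vectors and rows of $\alpha(B_k)$, so $\|A^{(\ell)}\|_2\le\sqrt{1+n^3}$.

Let $\tilde{\mathbf z}^{(\ell)}$ be the activations of that layer in the abstract network. Put $\Delta_\ell=\|A^{(\ell)}\tilde{\mathbf z}^{(\ell)}-\mathbf z^{(\ell)}\|_2$ and $\Delta_0=0$. The abstract layer applies the original layer to the reconstruction of its predecessor and keeps the basis coordinates. These coordinates are therefore off by at most $\Lambda\Delta_{\ell-1}$, and

$$\Delta_\ell\le\sqrt{1+n^3}\,\Lambda\,\Delta_{\ell-1}+\varepsilon_k .$$

The outputs differ by at most $\Lambda\Delta_L$. Unrolling the recursion finishes the proof. ∎

## D Proof of Theorem 4

Removals and restorations are handled by Algorithm 1 for consecutive volume samples.

A new input adds one rank-one matrix to $G$ for each hidden layer. We process these one at a time. Let $B\sim\mu^G_k$ and $G^+=G+\mathbf z\mathbf z^\top$. By the definitions,

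$$\mu_k^{G^+}=(1-\beta)\,\mu^G_k+\beta\,\nu_k^{G,\mathbf z},\qquad\text{where }\ \beta=1-\frac{E_k(G)}{E_k(G^+)} .$$

Toss an independent coin. With probability $1-\beta$, keep $B$. Otherwise, apply Remove for $(\mu^G_{k-1},\mu^G_k)$ and then Restore for $(\mu^G_{k-1},\nu_k^{G,\mathbf z})$. Both pairs are defined when $\beta>0$. By Theorem 1 and Proposition 2, this exchange produces a sample of $\nu_k^{G,\mathbf z}$. So the new basis has distribution $\mu_k^{G^+}$.

The probability of an exchange is $\beta\le\ln\big(E_k(G^+)/E_k(G)\big)$. Over a run from $G$ to $G'$, these bounds add up to $\ln\big(E_k(G')/E_k(G)\big)$. Finally, $E_k(G')\le(\operatorname{tr}G')^k$ and $E_k(G)\ge\lambda_k(G)^k$. ∎

## E Proofs of Theorems 5 and 6

Both examples have widely separated eigenvalues. Let $\mathbf v_1,\dots,\mathbf v_m$ be a basis of $\mathbb R^m$ in which $\mathbf v_1$ has positive entries. Put

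$$V_k=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_k),\qquad G_\delta=\sum_{t=1}^m\delta^t\,\mathbf v_t\mathbf v_t^\top .$$

Call a set $B$ of size $1\le k<m$ *regular* if no nonzero vector of $V_k$ vanishes on $B$. In that case, there is a unique vector $\mathbf d_B\in\mathbf v_{k+1}+V_k$ that vanishes on $B$. We write $\mathbf e_i$ for the unit vectors.

**Lemma 2 (Separated Scales).** *For all sufficiently small $\delta>0$, the matrix $G_\delta$ is the Gram matrix of a ReLU layer. As $\delta\to0$, a regular set $B$ of size $k$ has $\operatorname{err}(B)=\delta^{k+1}(\|\mathbf d_B\|^2+o(1))$. Every other set of size $k$ has $\operatorname{err}(B)=\Omega(\delta^k)$.*

*Proof.* Take the matrix with columns $\delta^{t/2}\mathbf v_t$. Multiply it on the right by an orthogonal matrix whose first row is constant and positive. The product $Z$ satisfies $ZZ^\top=G_\delta$ and has positive entries for small $\delta$. So it is the semantics of the ReLU layer with weight matrix $Z$ and zero bias, on the I/O set of unit vectors.

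The error is

$$\operatorname{err}(B)=\min_{C\in\mathbb R^{m\times k}}\ \sum_t\delta^t\,\big\|\mathbf v_t-C\,\mathbf v_t|_B\big\|^2 .$$

Let $B$ be regular. A unique matrix $C_0$ makes the first $k$ terms vanish, and it attains the value $\delta^{k+1}\|\mathbf d_B\|^2+O(\delta^{k+2})$. A minimizer $C$ must therefore satisfy $\|\mathbf v_t-C\mathbf v_t|_B\|^2=O(\delta)$ for $t\le k$. This forces $C\to C_0$, and term $k+1$ alone gives the matching lower bound.

If $B$ is not regular, some nonzero $\mathbf v=\sum_{t\le k}c_t\mathbf v_t$ vanishes on $B$. Then $\mathbf v=\sum_{t\le k}c_t(\mathbf v_t-C\mathbf v_t|_B)$ for every $C$. Cauchy–Schwarz gives $\operatorname{err}(B)\ge\delta^k\|\mathbf v\|^2/\sum_tc_t^2$. ∎

The Gram matrices below are positive definite, so every proper subset of the neurons has positive error.

*Proof of Theorem 5.* Let $m=n-k+1\ge3$ and $0<\theta<1$. Define $\mathbf u_0=0$ and, for $0\le t<m$,

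$$\mathbf v_{m-t}=\mathbf e_{t+1}+\mathbf u_t,\qquad\mathbf u_{t+1}=\mathbf u_t+\theta\,\mathbf v_{m-t}. \tag{6}$$

The vector $\mathbf u_t$ is positive on its first $t$ coordinates and zero elsewhere. Hence the vectors $\mathbf v_1,\dots,\mathbf v_m$ form a basis, and $\mathbf v_1$ is positive. Downward induction on $t$ with (6) shows that

$$V_{m-t}=\operatorname{span}\{\mathbf e_j+\mathbf u_t: j>t\}.$$

**The greedy order.** Suppose that the current basis is $R=\{t+1,\dots,m\}$ with $t\le m-2$, and let $j\in R$. The vectors of $V_{m-t}$ that vanish on $R-j$ are the multiples of $\mathbf e_j+\mathbf u_t$. Modulo $V_{m-t-1}$, this vector equals $\mathbf v_{m-t}$ if $j=t+1$, and $-\theta\,\mathbf v_{m-t}$ otherwise. So $R-j$ is regular, and

$$\|\mathbf d_{R-j}\|^2=\begin{cases}1+\|\mathbf u_t\|^2&\text{if } j=t+1,\\ \theta^{-2}\,(1+\|\mathbf u_t\|^2)&\text{otherwise.}\end{cases}$$

For small $\delta$, the greedy algorithm therefore removes $1,2,\dots,m-1$ in this order, without ties.

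**The last neuron.** Write $\mathbf u=\mathbf u_{m-2}$. We have just seen that $\|\mathbf d_{\{m\}}\|^2=1+\|\mathbf u\|^2$. The first entry of $\mathbf u$ is $\theta(1+\theta)^{m-3}$.

On the other hand, $\mathbf v_2=\mathbf u+\mathbf e_{m-1}$ and $\mathbf v_1=(1+\theta)\mathbf u+\theta\mathbf e_{m-1}+\mathbf e_m$. Hence

$$\mathbf d_{\{1\}}=\mathbf v_2-\frac{\mathbf v_1}{1+\theta}=\frac{\mathbf e_{m-1}-\mathbf e_m}{1+\theta}.$$

As $\delta\to0$, the ratio $\operatorname{err}(\{m\})/\operatorname{err}(\{1\})$ tends to $(1+\theta)^2(1+\|\mathbf u\|^2)/2$. For $\theta$ close to one, this exceeds $4^{m-3}=4^{n-k-2}$.

**General $k$.** Add $k-1$ further neurons to the layer. Each is active on one new input only, on which all other neurons are zero, and its semantics has squared norm $\delta^{3/2}$. Removing such a neuron adds $\delta^{3/2}$ to the error.

The removals described above keep the error at $O(\delta^2)$, while removing the last original neuron costs $\Omega(\delta)$. For small $\delta$, the greedy algorithm thus removes $1,\dots,m-1$, then the further neurons, and keeps $m$ to the end.

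Let $B$ have size $k$ and contain $m$. If $B$ misses a further neuron, its error is at least $\delta^{3/2}$, which exceeds $\operatorname{err}(\{m\})$ of the original layer. Otherwise, its error equals that value. The basis consisting of neuron 1 and all further neurons has the error $\operatorname{err}(\{1\})$ of the original layer. This proves the claim. ∎

*Proof of Theorem 6.* Let $m=n$, $\mathbf v_1=(1,\dots,1)$, and $\mathbf v_t=\mathbf e_t-\mathbf e_1$ for $t\ge2$. For $k<n$, the space $V_k$ consists of the vectors whose last $n-k$ entries have a common value $a$ and whose first $k$ entries sum to $ka$.

**A good basis.** For $k\le n-2$, the set $\{2,\dots,k\}+n$ is regular, with $\mathbf d=\mathbf e_{k+1}-\mathbf e_1$. For $k=n-1\ge3$, the set $\{1,\dots,k\}$ is regular, with $\mathbf d=(1+1/k)\,\mathbf e_n$. In both cases $\|\mathbf d\|^2\le2$, so $\operatorname{best}(k)\le(2+o(1))\,\delta^{k+1}$.

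**A bad prefix.** Let $j$ be the first neuron of an ordering. Suppose that $j\ge2$, and take $k=j-1$, so that $k+1\in B_k$. If $B_k$ is not regular, then $\operatorname{err}(B_k)/\operatorname{best}(k)\to\infty$.

If $B_k$ is regular, it contains only one index above $k$. So it misses exactly one of $1,\dots,k$. Write $\mathbf d_{B_k}=\mathbf v_{k+1}-\mathbf v$ with $\mathbf v\in V_k$. Vanishing at $k+1$ forces $a=1$. The entries of $\mathbf d_{B_k}$ above $k+1$ are then $-1$. Its first $k$ entries sum to $-(k+1)$, and only one of them is nonzero. Hence

$$\|\mathbf d_{B_k}\|^2=(k+1)^2+(n-k-1)=k^2+k+n .$$

If $j=1$, take $k=1$. Then $\mathbf d_{B_1}=\mathbf v_2+\mathbf v_1$ has squared norm $n+2$, which is again $k^2+k+n$.

In all cases, $\operatorname{err}(B_k)/\operatorname{best}(k)\ge(k^2+k+n)/2-o(1)$. There are finitely many orderings, so one sufficiently small $\delta$ works for all of them. ∎

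## F Proof of Corollary 1

Let $M$ be the matrix, $M_k$ the matrix of its first $k$ columns, and $G_k=M_kM_k^\top$. Here $U$ is the set of rows. The matrix $G_k$ has rank $k$, and $G_{k+1}=G_k+\mathbf z\mathbf z^\top$, where $\mathbf z$ is column $k+1$ of $M$. All minors of $G_k$ of size $k+1$ vanish, so $\nu_{k+1}^{G_k,\mathbf z}=\mu_{k+1}^{G_{k+1}}$.

By Theorem 1 and Proposition 2, repeated calls of Restore give an ordering of the rows with $B_k\sim\mu_k^{G_k}$ for all $k$. All leading principal minors of the reordered matrix are nonzero, so elimination in this order is well defined.

Let $\alpha^{(k)}$ be the coefficients that express the other rows of $M_k$ through those in $B_k$. By Proposition 1 and the calculation (5), with probability at least $\frac56$ we have $\|\alpha^{(k)}\|_F^2\le n^3$ for all $k$. We repeat until this holds.

After $k$ elimination steps, the entry in a remaining row $i$ and column $c$ is $M_{ic}-\sum_{j\in B_k}\alpha^{(k)}_{ij}M_{jc}$. Its absolute value is at most

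$$\big(1+\sqrt k\,\|\alpha^{(k)}\|_F\big)\max_{a,b}|M_{ab}|\le(1+n^2)\max_{a,b}|M_{ab}| . \qquad ∎$$
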